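# ON SHARP PERTURBATION BOUNDS FOR REGRESSION PROBLEMS WITH LARGE RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ have full column rank, and let $P_A$ be the orthogonal projector onto its column space. Gay bounded the change in the least-squares solution $A^\dagger b$ caused by a perturbation $E$ of $A$, without using the norm of the residual $r$. He assumed that $\|P_AE\|$ is less than the smallest singular value of $A$. Under this hypothesis, we determine the least upper bound on the relative change in terms of the suitably scaled spectral norms of $P_AE$, $(I-P_A)E$, and $E^Hr$. It is the root of a monotone scalar equation and is explicit in several ranges. We also give an explicit, attained bound for regression with convex criterion functions, assuming local bounds on their curvature. An appendix shows that the roundoff estimate Gay drew from his theorem can fail by a factor of the condition number when columns are not pivoted. It proves a corrected estimate for the modified Gram–Schmidt process.

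AMS Subject Classifications: 15A09, 62J12, 65F20, 65F35, 65G50

Key Words: Least squares, perturbation bounds, robust regression, roundoff analysis

## SIGNIFICANCE AND EXPLANATION

A Newton step for a robust or generalized linear model is often computed by weighted least squares. An observation with a tiny weight can then give an enormous residual, even though the step is well determined. Error bounds proportional to the residual say little in this situation. We find exactly how far the solution can move when we know how the perturbation interacts with the residual but not how large the residual is. We then treat the underlying regression problem in a similar way. Finally, we exhibit a small weighted problem on which three standard orthogonalization methods lose all accuracy.

## 1. Introduction

Let $A\in\mathbb C^{n\times p}$ have rank $p$, smallest singular value $\sigma$, and condition number $\kappa=\|A\|/\sigma$. Norms are Euclidean or spectral. We wish to compare

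$$x=A^\dagger b\ne0\quad\text{and}\quad y=(A+E)^\dagger b$$

when the residual $r=b-Ax$ may be arbitrarily large. Put $\tilde A=A+E$, $P_A=AA^\dagger$, $E_1=P_AE$, $E_2=E-E_1$, and

$$\delta=\frac{\|y-x\|}{\|x\|},\qquad \beta=\frac{\|E\|}{\sigma},\qquad \beta_j=\frac{\|E_j\|}{\sigma},\qquad \gamma=\frac{\|E^Hr\|}{\sigma^2\|x\|}. \tag{1.1}$$

We assume $\beta_1<1$ and write

$$\tau=1-\beta_1,\qquad \omega_0=\gamma/\tau^2+\beta_1/\tau. \tag{1.2}$$

Since $\|\tilde Av\|\ge\|P_A\tilde Av\|\ge\tau\sigma\|v\|$, the matrix $\tilde A$ has rank $p$.

In this notation, Theorem B.3 of Gay [Gay79] states that $\delta\le G$, where

$$G=\frac{\beta_1+\kappa\beta}{\tau}+\frac{\kappa\,[(1+\beta_1)\|E^Hb\|+C\|\tilde A^Hb\|]}{\tau\sigma\|P_Ab\|} \tag{1.3}$$

and $C=2\beta\beta_1+(1+\beta)(4\beta_1^2+\beta^2+2\beta^2\beta_1)/\tau^2$.

The standard bounds for finite perturbations go back to Wedin [Wed73] and Stewart [Ste77]; see [Hig02, Chapter 20]. They are usually stated with $\|r\|$, but Wedin's identity

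$$y-x=(\tilde A^H\tilde A)^{-1}E^Hr-\tilde A^\dagger Ex$$

allows $E^Hr$ to be kept. Used directly, and then with Stewart's splitting $E=E_1+E_2$, it gives

$$\delta\le\gamma/\tau^2+\beta/\tau\qquad\text{and}\qquad\delta\le\omega_0+\beta_2^2/\tau^2. \tag{1.4}$$

Björck [Bjö91] retains similar information in a componentwise analysis. To first order, the sensitivity is known exactly in the Frobenius norm [Gra96], and Grcar [Grc10] discusses the spectral norm. We know of no earlier determination of the best bound for finite $\beta_1,\beta_2,\gamma$.

Our main result, Theorem 3.3, supplies this bound, which we call $\Omega(\beta_1,\beta_2,\gamma)$. It is optimal over all problems sharing these three numbers, though not necessarily for an individual pair $A,b$. It never exceeds either bound in (1.4), and it is strictly below the second whenever $\beta_2>0$. It is at most $G$ whenever $G\le2/3$, and at most $G/\tau$ always. Moreover, $\Omega=\omega_0$ when $\beta_2\le\beta_1$, so in that range the term $\beta_2^2/\tau^2$ can be deleted altogether.

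Section 2 illustrates these comparisons, and §3 contains the proofs. In §4 we pass from least squares to other convex criterion functions. Appendix A takes up the roundoff problem that motivated (1.3), including a question on row pivoting left open in [Gay79].

## 2. Examples

The values of $\Omega$ quoted here come from Corollary 3.4.

First let $A=(1,0,0)^T$, $b=(1,0,N)^T$, and $E=(-\beta_1,0,\gamma/N)^T$, with $\beta_1>0$. Then $x=1$ and $y=(\tau+\gamma)/(\tau^2+\gamma^2/N^2)$. As $N\to\infty$, we have $\delta\to\omega_0$, while $\|E\|\,\|r\|\to\infty$. This is the reason for avoiding $\|r\|$.

Next let

$$A=\begin{pmatrix}\kappa&0\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\0\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&0\\0&\beta\end{pmatrix},\qquad 0<\beta\le1.$$

Here $\delta=\Omega=\beta^2/(1+\beta^2)$, whereas $G\ge\kappa\beta$. Thus $G/\Omega\ge\kappa/\beta$.

For small perturbations, the gain over the second bound in (1.4) is of higher order. The following cases, all with $\gamma=0$, show the gain for larger perturbations.

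| $\beta_1$ | $\beta_2$ | $\beta$ | First bound in (1.4) | Second bound in (1.4) | $\Omega$ |
|---|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 | 0.5 |
| 0 | 10 | 10 | 10 | 100 | 5 |
| 0.9 | 0.9 | $0.9\sqrt2$ | 12.7… | 90 | 9 |

## 3. Least-Squares Problems

For $\omega\ge0$ and $-1\le c\le1$, define

$$X=(1-2c\omega+\omega^2)^{1/2},\qquad Y=(1-4c\omega+4\omega^2)^{1/2},$$

$$h(\omega,c)=\omega+\left(\beta_1^2+\tfrac12\beta_2^2\right)(\omega-c)-\beta_1Y-\tfrac12\beta_2^2X,\qquad \Gamma(\omega)=\min_{|c|\le1}h(\omega,c). \tag{3.1}$$

We define $\Omega=\Omega(\beta_1,\beta_2,\gamma)$ by

$$\Gamma(\Omega)=\gamma. \tag{3.2}$$

The first lemma justifies this definition. The second gives the inequality behind the theorem.

**Lemma 3.1.** The function $h$ is convex in $c$, and

$$\Gamma(\omega')-\Gamma(\omega)\ge\tau^2(\omega'-\omega)\quad\text{for }\omega'\ge\omega\ge0. \tag{3.3}$$

For every $\gamma\ge0$, equation (3.2) has exactly one nonnegative solution. Also,

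$$4\omega h(\omega,c)=(2\omega-\beta_1Y)^2+\beta_2^2(X-\omega)^2-\beta_1^2-\beta_2^2. \tag{3.4}$$

*Proof:* Both $X$ and $Y$ are concave in $c$, so $h$ is convex. With $\zeta=c+i\sqrt{1-c^2}$, we have $X=|\omega-\zeta|$ and $Y=|2\omega-\zeta|$. Hence $X$ and $Y$ have Lipschitz constants 1 and 2 in $\omega$. The difference quotients of $h$ in $\omega$ are therefore at least $1+\beta_1^2-2\beta_1=\tau^2$, which gives (3.3).

Since $\Gamma$ is continuous and $\Gamma(0)\le h(0,1)\le0$, the solution of (3.2) exists and is unique. Finally, (3.4) follows from $Y^2-1=4\omega(\omega-c)$ and $(X-\omega)^2-1=2\omega(\omega-c-X)$. ∎

**Lemma 3.2.** Suppose that vectors $y$ and $g$ satisfy

$$\tilde A^H(\tilde Ay-Ax)=g, \tag{3.5}$$

and let $d=y-x$. Then

$$\|2Ad+E_1(d+y)\|^2+\|E_2\|^2(\|y\|-\|d\|)^2\le\|E_1x\|^2+\|E_2\|^2\|x\|^2+4\operatorname{Re}d^Hg. \tag{3.6}$$

*Proof:* Multiply (3.5) by $d^H$. Separating the column space of $A$ from its orthogonal complement gives

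$$(Ad+E_1d)^H(Ad+E_1y)+d^HE_2^HE_2y=d^Hg.$$

By polarization, four times the real part of the first term is

$$\|2Ad+E_1(d+y)\|^2-\|E_1x\|^2.$$

For the second term we use the device familiar from Buzano's inequality. Write $E_2^HE_2=\frac12\|E_2\|^2(I+K)$ with $\|K\|\le1$. Then

$$4\operatorname{Re}d^HE_2^HE_2y\ge2\|E_2\|^2(\operatorname{Re}d^Hy-\|d\|\,\|y\|)=\|E_2\|^2[(\|y\|-\|d\|)^2-\|x\|^2].$$

Adding the two contributions proves (3.6). ∎

**Theorem 3.3.**

(i) If $A$ has rank $p$, $A^\dagger b\ne0$, and $\beta_1<1$, then

$$\frac{\|(A+E)^\dagger b-A^\dagger b\|}{\|A^\dagger b\|}\le\Omega(\beta_1,\beta_2,\gamma). \tag{3.7}$$

(ii) Let $0\le\beta_1<1$, $\beta_2>0$, $\gamma\ge0$, $p\ge2$, and $n\ge p+2$. The supremum of the left side of (3.7), over real $A,b,E$ having exactly these values of $\beta_1,\beta_2,\gamma$, equals $\Omega(\beta_1,\beta_2,\gamma)$.

*Proof of (i):* Because $A^Hr=0$, the normal equations for $y$ are (3.5) with $g=E^Hr$. Scale the problem so that $\sigma=\|x\|=1$. Then $\|d\|=\delta$ and $\|g\|=\gamma$.

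We may assume $\delta>0$. Put $c=-\operatorname{Re}(d^Hx)/\delta$ and evaluate $X,Y$ at $(\delta,c)$, so that $\|y\|=X$ and $\|d+y\|=Y$.

If $2\delta\ge\beta_1Y$, then $\|2Ad+E_1(d+y)\|\ge2\delta-\beta_1Y\ge0$, and (3.6) yields

$$(2\delta-\beta_1Y)^2+\beta_2^2(X-\delta)^2\le\beta_1^2+\beta_2^2+4\gamma\delta.$$

By (3.4), $\Gamma(\delta)\le h(\delta,c)\le\gamma$. Hence $\delta\le\Omega$.

If $2\delta<\beta_1Y$, then $Y\le1+2\delta$ gives $\delta<\beta_1/(2\tau)\le\omega_0$. Now

$$h(\omega,-1)=\tau^2\omega-\tau\beta_1, \tag{3.8}$$

so $\Gamma(\omega_0)\le h(\omega_0,-1)=\gamma$. Thus $\omega_0\le\Omega$, and again $\delta\le\Omega$.

*Proof of (ii):* It suffices to treat $p=2$, $n=4$, and $\sigma=1$. Larger examples result from appending an identity block and zero rows to $A$, and padding $b$ and $E$ with zeros.

Let $\omega=\Omega$, let $c$ minimize $h(\omega,\cdot)$, and put $s=\sqrt{1-c^2}$. Set

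$$x=(-c,s)^T,\qquad d=\omega e_1,\qquad \bar y=x+d.$$

Then $\|x\|=1$, $\|\bar y\|=X$, and $\|d+\bar y\|=Y$. Choose an orthogonal $W$, and a symmetric orthogonal $K$ having $1$ as an eigenvalue, such that

$$W(d+\bar y)=Ye_1,\qquad K\bar y=-Xe_1.$$

If $s=0$, take $W=\pm I$ and $K=\operatorname{diag}(\pm1,1)$ with suitable signs. If $s>0$, then $X,Y>0$. In that case take $K$ to be a reflection and

$$W=\frac1Y\begin{pmatrix}2\omega-c&s\\-s&2\omega-c\end{pmatrix}.$$

For a number $k\ge1$ to be chosen, and for $0<\vartheta<1$, put

$$R=\operatorname{diag}(1,k),\quad B=R-\beta_1W,\quad S=\tfrac12\beta_2^2(I+K),\quad S_\vartheta=(1-\vartheta)S+\vartheta\beta_2^2I.$$

The matrix $S_\vartheta$ is positive definite with norm $\beta_2^2$. Consider

$$A=\begin{pmatrix}R\\0\end{pmatrix},\qquad E=\begin{pmatrix}-\beta_1W\\S_\vartheta^{1/2}\end{pmatrix},\qquad b=\begin{pmatrix}Rx\\\gamma S_\vartheta^{-1/2}e_1\end{pmatrix}.$$

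Here $A^\dagger b=x$ and $E^Tr=\gamma e_1$, so these data have the prescribed $\beta_1,\beta_2,\gamma$. The perturbed solution $y_\vartheta$ satisfies

$$B^T(By_\vartheta-Rx)+S_\vartheta y_\vartheta=\gamma e_1. \tag{3.9}$$

Since $B$ is nonsingular, $y_\vartheta\to\bar y$ as $\vartheta\to0$, provided that the vector

$$v:=B^T(B\bar y-Rx)+S\bar y=\omega e_1-\beta_1RW\bar y-\beta_1\omega W^Te_1+\beta_1^2\bar y+\tfrac12\beta_2^2(\bar y-Xe_1)$$

equals $\gamma e_1$. We have $(W\bar y)_1+\omega W_{11}=Y$, and therefore $v_1=h(\omega,c)=\gamma$ for every $k$. There are three cases for the second component.

*Case 1: $s=0$.* All the $2\times2$ matrices are diagonal and $\bar y_2=0$. Hence $v_2=0$ for every $k$.

*Case 2: $s>0$ and $\beta_1>0$.* Since $(W\bar y)_2=\omega s/Y$,

$$v_2=s\left[\beta_1^2+\tfrac12\beta_2^2-(k+1)\beta_1\omega/Y\right].$$

The minimizer $c$ is interior, so $\partial h/\partial c=0$. That is,

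$$\beta_1^2+\tfrac12\beta_2^2=2\beta_1\omega/Y+\beta_2^2\omega/(2X).$$

Thus $v_2=0$ for $k=1+\beta_2^2Y/(2\beta_1X)$. This value is admissible because it exceeds 1.

*Case 3: $s>0$ and $\beta_1=0$.* Here we let $k$ vary. Equation (3.9) reads

$$y_\vartheta-x=(R^2+S_\vartheta)^{-1}(\gamma e_1-S_\vartheta x).$$

As $\vartheta\to0$ and $k\to\infty$, the inverse tends to $\operatorname{diag}(1/(1+S_{11}),0)$. The identity $v_1=\gamma$ says that $\gamma-(Sx)_1=(1+S_{11})\omega$. Hence $y_\vartheta-x\to\omega e_1$.

In all three cases the relative change tends to $\Omega$. ∎

If $\beta_2=0$, then necessarily $\gamma=0$, and the next corollary gives $\Omega=\beta_1/\tau$. This is attained by $E=-\beta_1A$ when $A$ has orthonormal columns.

The proof of (i) used only (3.5). It therefore applies to any $g$, with $\gamma=\|g\|/(\sigma^2\|x\|)$.

By Lemma 3.1, $\Omega$ can be computed by bisection and one-dimensional convex minimization. The following formulas often make this unnecessary.

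**Corollary 3.4.** Let $\beta_1<1$.

(a) We have $\Omega\ge\omega_0$, with equality if and only if

$$\beta_2^2\le2\beta_1(1+\omega_0)\left(\frac{2\omega_0}{1+2\omega_0}-\beta_1\right). \tag{3.10}$$

This condition holds if $\beta_2^2\le2\beta_1^2/(1+\beta_1)$, and in particular if $\beta_2\le\beta_1$.

(b) With $t=\beta_2/\tau$,

$$\Omega\le\begin{cases}(\omega_0+t^2)/(1+t^2)&\text{if }2\omega_0+t^2\le1,\\[2pt] \tfrac12\left(\omega_0+\sqrt{\omega_0^2+t^2}\right)&\text{otherwise.}\end{cases} \tag{3.11}$$

Equality holds if $\beta_1=0$.

(c) We have $\Omega\le\gamma/\tau^2+\max\{\beta_1,\beta_2\}/\tau$.

*Proof:* (a) By (3.8), $\Omega\ge\omega_0$, with equality precisely when $c=-1$ minimizes $h(\omega_0,\cdot)$. By convexity, this means

$$0\le\frac{\partial h}{\partial c}(\omega_0,-1)=-\beta_1^2+\frac{2\beta_1\omega_0}{1+2\omega_0}-\frac{\beta_2^2}{2(1+\omega_0)},$$

which is (3.10). The right side of (3.10) is nondecreasing for $\omega_0\ge\beta_1/\tau$, and it equals $2\beta_1^2/(1+\beta_1)$ at $\omega_0=\beta_1/\tau$.

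(b) Exclude the trivial case $\beta_1=\beta_2=\gamma=0$. For positive $\omega\ge\omega_0$,

$$2\omega-\beta_1Y\ge2\tau\omega-\beta_1\ge0,\qquad |X-\omega|\ge\max\{0,1-2\omega\}.$$

Thus (3.4) gives

$$\Gamma(\omega)\ge\tau^2\omega-\tau\beta_1-\beta_2^2m(\omega),$$

where $m(\omega)=1-\omega$ for $\omega\le\frac12$ and $m(\omega)=1/(4\omega)$ otherwise. If $\beta_1=0$, the choice $c=\min\{1,1/(2\omega)\}$ gives equality. The right side of (3.11) solves $\omega=\omega_0+t^2m(\omega)$, so both assertions follow from the monotonicity of $\Gamma$.

(c) By (a), we may assume $\beta_2>\beta_1$. Take $\omega=\beta_2/\tau$ and any $c$, and put $\xi=X-\omega$. Then $|\xi|\le1$ and $Y\le2\omega+\xi$, so $2\omega-\beta_1Y\ge\beta_2(2-|\xi|)$. Since $(2-|\xi|)^2+\xi^2\ge2$, equation (3.4) gives $\Gamma(\omega)\ge0$. Now (3.3) gives $\Gamma(\omega+\gamma/\tau^2)\ge\gamma$. ∎

Parts (b) and (c) establish the comparisons with (1.4) made in §1. When (3.10) holds, Case 1 of the construction applies and places no restriction on the other singular values. In that range the bound is sharp for every given $A$ of the stated dimensions, with only $b$ and $E$ varying.

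It remains to compare $\Omega$ with (1.3). Since $E^Hr=E^Hb-E_1^HP_Ab$, we can return to Gay's quantities through

$$\|E^Hr\|\le\|E^Hb\|+\|P_AE\|\,\|P_Ab\|. \tag{3.12}$$

**Corollary 3.5.** Under the hypotheses of Theorem 3.3(i), $\Omega\le G/\tau$. If $G\le2/3$, then $\Omega\le G$. Both statements remain true when $\gamma$ is replaced by its upper bound from (3.12).

*Proof:* Take $\sigma=\|x\|=1$. Put $\nu=\|P_Ab\|\in[1,\kappa]$, $\eta=\|E^Hb\|$, and $q=\|\tilde A^Hb\|$. Corollary 3.4(c), (3.12), and $(\kappa-1)(\beta-\beta_1)\ge0$ give

$$\tau^2\Omega\le\eta+\beta_1\nu+\tau\beta,\qquad \tau G\ge\beta+\beta_1\nu+(1+\beta_1)\eta+Cq.$$

The first assertion follows. Since $\tau C\ge5\beta_1^2$ and $q\ge\|A^Hb\|-\eta\ge\nu-\eta$, we also obtain

$$\tau^2(G-\Omega)\ge\beta_1^2(5q-\eta-\nu)\ge\beta_1^2(4\nu-6\eta).$$

If $G\le2/3$, then $\eta\le2/3$, and the last expression is nonnegative. ∎

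## 4. Robust and Generalized Linear Problems

Now let the data be real, and let $x\ne0$ minimize

$$\sum_{i=1}^n\rho_i((Ax-b)_i), \tag{4.1}$$

where each criterion function $\rho_i$ is convex and continuously differentiable. This covers the Huber, Fair, logistic, and Poisson criteria considered in [Gay79]. Put $\psi_i=\rho_i'((Ax-b)_i)$, so that $A^T\psi=0$.

Deterministic estimates for such minimizers appear in El Karoui [ElK13] and Kuchibhotla [Kuc18], and Bellec [Bel20] studies Lipschitz dependence on the design matrix. The use of difference quotients of $\rho_i'$ as weights is standard in this work. Combined with the polarization in Lemma 3.2, it gives a bound that is attained.

Choose numbers $0\le\mu_i\le\lambda_i$, and put $M=\operatorname{diag}(\sqrt{\mu_i})$ and $\Lambda=\operatorname{diag}(\sqrt{\lambda_i})$. Assume that $MA$ has rank $p$. In this section, $\sigma$ is its smallest singular value and

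$$\beta_1=\frac{\|P_{MA}ME\|}{\sigma},\qquad\beta=\frac{\|\Lambda E\|}{\sigma},\qquad\gamma=\frac{\|E^T\psi\|}{\sigma^2\|x\|}.$$

Note that $\beta\ge\beta_1$. For $\beta_1<1$, define $\tau$ and $\omega_0$ by (1.2), and let

$$\Theta=\tfrac12\left(\omega_0+\sqrt{\omega_0^2+(\beta^2-\beta_1^2)/\tau^2}\right). \tag{4.2}$$

Let $I_i$ be the closed interval with center $(Ax-b)_i$ and radius $|(Ex)_i|+\Theta\|x\|\,\|\tilde A^Te_i\|$.

**Theorem 4.1.** Suppose that $\beta_1<1$ and that, for each $i$, all difference quotients of $\rho_i'$ on $I_i$ lie in $[\mu_i,\lambda_i]$. Then (4.1), with $A$ replaced by $A+E$, has a minimizer $y$ such that

$$\|y-x\|\le\Theta\|x\|.$$

For every $\beta_1\in[0,1)$, $\beta\ge\beta_1$, and $\gamma\ge0$, there is a Huber regression problem, with admissible $\mu_i,\lambda_i$, whose perturbed minimizer is unique and gives equality.

*Proof:* Modify $\rho_i$ outside $I_i$ by continuing its derivative affinely with slope $\mu_i$. The bounds on the difference quotients then hold everywhere. Since $M\tilde A$ has rank $p$, the modified perturbed objective is strongly convex. Let $y$ be its minimizer, and put $d=y-x$ and $\delta=\|d\|/\|x\|$.

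For some diagonal $D$ with $M^2\le D\le\Lambda^2$, stationarity at $y$ reads

$$\tilde A^TD(\tilde Ad+Ex)=-E^T\psi.$$

Multiplying by $4d^T$ and polarizing gives

$$\|D^{1/2}(2Ad+E(x+2d))\|^2=\|D^{1/2}Ex\|^2-4d^TE^T\psi.$$

On the left, replace $D^{1/2}$ by $M$ and apply $P_{MA}$. On the right, replace $D^{1/2}$ by $\Lambda$. This yields

$$\max\{0,2\tau\delta-\beta_1\}^2\le\beta^2+4\gamma\delta.$$

Hence either $\delta\le\beta_1/(2\tau)$ or

$$\delta^2-\omega_0\delta\le(\beta^2-\beta_1^2)/(4\tau^2).$$

In both cases $\delta\le\Theta$. It follows that $(\tilde Ay-b)_i\in I_i$ for all $i$. Thus $y$ is also stationary for the unmodified perturbed objective, and it is a minimizer by convexity.

For equality, the case $\Theta=0$ is covered by $E=0$. Otherwise put $\ell=\sqrt{\beta^2-\beta_1^2}$ and $a=-\ell-\ell/(2\Theta)$. Use Huber's criterion, for which $\rho_i'(t)=\max\{-H,\min\{t,H\}\}$, with

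$$A=(1,a,0)^T,\qquad E=(-\beta_1,\ell,\gamma/H)^T,\qquad b=(1,a,N)^T.$$

Take $(\mu_i)=(1,0,0)$ and $(\lambda_i)=(1,1,0)$. For $N>H$, we have $x=1$ and $\psi=(0,0,-H)^T$, so the three parameters have the prescribed values.

Choose $H$ so large that $I_1,I_2\subset(-H,H)$, and then $N$ so large that $I_3\subset(-\infty,-H)$. At $y=1+\Theta$, the perturbed objective has derivative

$$\tau^2\Theta-\tau\beta_1-\ell^2/(4\Theta)-\gamma=0.$$

It is strictly convex near this point, so $y$ is its only minimizer. ∎

For least squares we may take $M=\Lambda=I$. Then (4.2) is an explicit bound in the same pair $\beta_1,\beta$ that occurs in (1.3).

## Appendix A: Computing $A^\dagger b$ with Small Weights

Let $A$ and $b$ be real floating-point data, with $A$ of rank $p$ and $x=A^\dagger b\neq0$. Let $\varepsilon$ be the unit roundoff, and assume that neither overflow nor underflow occurs. Absolute values are taken entrywise. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $n$ and $p$. Put

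$$a_i=\max_j|A_{ij}|,\qquad \alpha=\frac{a^T|b|}{\|A\|\,\|P_Ab\|}.$$

Equation (A.10) of [Gay79] asserts that, for small $\kappa\varepsilon$, the modified Gram–Schmidt process computes a solution $\hat x$ with

$$\|\hat x-x\|/\|x\|\lesssim\kappa^2\varepsilon(1+\alpha). \tag{A.1}$$

This is deduced there from backward error estimates that include $\|E^Tb\|\lesssim\varepsilon a^T|b|$. Gay suspected that those estimates usually hold for Householder and Givens transformations with row pivoting as well.

We first prove a corrected estimate for Gram–Schmidt, and then show that (A.1) fails in general for all three methods. The importance of column pivoting for row-wise backward stability is known from Powell and Reid [PowR69] and Cox and Higham [CoxH98]. Our concern is the forward error when it is omitted.

**Theorem A.1.** Apply the modified Gram–Schmidt process to $A$, treating $b$ as an extra column, and obtain $\hat x$ by back substitution. Let $R$ be the computed triangular factor and $\chi=\|\,|R^{-1}|\,|R|\,\|$. If $\kappa\varepsilon$ is sufficiently small in terms of $n,p$, then $\chi\lesssim\kappa$ and

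$$\|\hat x-x\|/\|x\|\lesssim\kappa^2\varepsilon(1+\chi\alpha). \tag{A.2}$$

*Proof:* Björck and Paige [BjöP92] show that $A+E=Q_0R$ for some $Q_0$ with orthonormal columns and some $E$ with $\|E\|\lesssim\varepsilon\|A\|$; see [Hig02, Theorem 19.13]. Hence $\|R^{-1}\|\le2/\sigma$, $\|AR^{-1}\|\le2$, and $\chi\lesssim\kappa$.

Let $Q=(q_1,\dots,q_p)$ be the computed factor, so that $\|q_k\|^2=1+O(\varepsilon)$. Each row of $Q$ is obtained from the corresponding row of $A$ by forward substitution with $R^T$. The backward error bound for substitution [Hig02, Theorem 8.5] therefore gives

$$QR=A+F,\qquad |F|\lesssim\varepsilon Z,\qquad Z:=|Q|\,|R|.$$

Since $Z\le(|A|+|F|)|R^{-1}||R|$ and $\chi\varepsilon$ is small, row $i$ of $Z$ has norm $O(\chi a_i)$. Thus $\|Z^T|b|\|\lesssim\chi a^T|b|$.

Let $U$ be the strictly upper triangular part of $Q^TQ$. As in [Bjö67], $\|UR\|\lesssim\varepsilon\|A\|$. Indeed, for $k<j$,

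$$(UR)_{kj}=q_k^T\sum_{l=k+1}^jq_lR_{lj}.$$

The sum is within $O(\varepsilon\|A\|)$ of column $j$ as it stands after step $k$. That step makes the inner product of this column with $q_k$ equal to $O(\varepsilon\|A\|)$.

The extra column is processed by $b^1=b$, $z_k=\mathrm{fl}(q_k^Tb^k)$, and $b^{k+1}=\mathrm{fl}(b^k-z_kq_k)$. Accumulating the errors entrywise gives

$$\Big|b^k-b+\sum_{j<k}z_jq_j\Big|\lesssim\varepsilon(|b|+|Q||z|).$$

Hence $(I+U^T)z=Q^Tb+\xi$, where $|\xi|\lesssim\varepsilon|Q|^T(|b|+|Q||z|)$. Multiplying by $R^T$, we find $R^Tz=A^Tb+f$, where

$$f=F^Tb+R^T\xi-(UR)^Tz,\qquad \|f\|\lesssim\varepsilon(\chi a^T|b|+\|A\|\,\|z\|).$$

Also $z=(AR^{-1})^TP_Ab+R^{-T}f$, so $\|z\|\le2\|P_Ab\|+2\|f\|/\sigma$. Since $\kappa\varepsilon$ is small, it follows that

$$\|f\|\lesssim\varepsilon\|A\|\,\|P_Ab\|(1+\chi\alpha).$$

The vector $y=R^{-1}z$ satisfies (3.5) with $g=f-E^TP_Ab$. As $\|P_Ab\|\le\|A\|\,\|x\|$, the corresponding $\gamma$ is $O(\kappa^2\varepsilon(1+\chi\alpha))$. Theorem 3.3(i), for this $g$, and Corollary 3.4(c) give (A.2) with $y$ in place of $\hat x$. Back substitution adds an error $\|\hat x-y\|\lesssim\kappa\varepsilon\|y\|$, which preserves the bound. ∎

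With column pivoting, $|R_{kj}|\lesssim R_{kk}$, and hence $\chi\lesssim1$. This restores (A.1) for Gram–Schmidt, with a constant that may be exponential in $p$. Without it, the extra factor of $\kappa$ allowed by (A.2) does occur.

**Theorem A.2.** Use binary arithmetic with a $t$-bit significand and rounding to nearest, so that $\varepsilon=2^{-t}$. Let $\theta$ be a power of 2 with $4\varepsilon\le\theta\le1/4$. Put $w=\varepsilon\theta$, $\mu=\varepsilon/(4\theta)$, and

$$A=\begin{pmatrix}\theta&1&1\\0&1&1\\0&0&\theta\\w&0&\mu w\\w&0&0\\0&0&\mu w\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\\1/w\\-1/w\\-1/w\end{pmatrix}.$$

Then $x=e_2$, $1/\theta\le\kappa\le5/\theta$, and $\alpha\le2$. Compute $\hat x$, without column interchanges, by any of the following methods:

- modified Gram–Schmidt, as in Theorem A.1;
- Householder transformations, with the usual sign choice and row pivoting;
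- standard Givens rotations, applied down each column in turn, with row pivoting.

Then

$$\|\hat x-x\|/\|x\|\ge\varepsilon/(4\theta^3)\ge\kappa^3\varepsilon/500. \tag{A.3}$$

*Proof:* Direct multiplication gives $A^T(b-Ae_2)=0$, so $x=e_2$. The leading $3\times3$ block $T$ of $A$ has

$$T^{-1}=\begin{pmatrix}1/\theta&-1/\theta&0\\0&1&-1/\theta\\0&0&1/\theta\end{pmatrix}.$$

Thus $\theta/\sqrt5\le\sigma\le\|Ae_1\|\le2\theta$. Also $2\le\|A\|\le\sqrt5$, $a^T|b|=4+\mu$, and $\|P_Ab\|=\sqrt2$. The bounds on $\kappa$ and $\alpha$ follow.

Two facts determine the rounding. First, adding a relative amount of at most $\varepsilon/4$ to a signed power of 2 leaves it unchanged. This covers relative amounts up to $2\varepsilon^2$, and it also gives

$$\mathrm{fl}(\mu w-\varepsilon)=\mathrm{fl}(\varepsilon^2/4-\varepsilon)=-\varepsilon. \tag{A.4}$$

Second, $1\pm1/\theta$, $2\pm1/\theta$, and $2\theta\pm1$ are representable. The opposite contributions of $b_4$ and $b_5$ therefore cancel exactly.

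It follows that the computed pivot norms are $\theta,1,\theta$ and that row pivoting makes no interchange. The three steps use the following quantities.

| Step | Gram–Schmidt vector | Householder vector | Nonzero Givens sines (cosines are 1) |
|---|---|---|---|
| 1 | $(1,0,0,\varepsilon,\varepsilon,0)$ | $(2\theta,0,0,w,w,0)$ | $\varepsilon,\varepsilon$ |
| 2 | $(0,1,0,-\varepsilon,-\varepsilon,0)$ | $(0,2,0,-\varepsilon,-\varepsilon,0)$ | $-\varepsilon,-\varepsilon$ |
| 3 | $(0,0,1,0,0,\mu\varepsilon)$ | $(0,0,2\theta,0,0,\mu w)$ | $\mu\varepsilon$ |

For each method, step 1 produces the triangular row $(\theta,1,1\mid1)$, up to sign. By (A.4), it leaves rows 4 and 5 as $(0,-\varepsilon,-\varepsilon\mid\pm1/w)$.

Step 2 produces $(0,1,1\mid1)$, up to sign, and leaves rows 4 and 5 as $(0,0,0\mid\pm1/w)$. Rows 3 and 6 are unchanged by these two steps.

Step 3 consequently produces $(0,0,\theta\mid-\mu/\theta)$, up to sign. Hence $\hat x_3=-\mu/\theta^2=-\varepsilon/(4\theta^3)$, whereas $x_3=0$. ∎

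If $\theta$ is of order $\varepsilon^{2/5}$ and $\varepsilon\to0$, the right side of (A.1) tends to zero while the error tends to infinity. Thus (A.1), and any backward error estimates that imply it, cannot hold in general for these three methods. In IEEE double precision with $\theta=2^{-20}$, the proof gives $\hat x_3=-32$, although $\|x\|=1$ and $\kappa^2\varepsilon<0.004$.
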